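\documentclass[conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathsf{K}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}

\title{Sharp Thresholds for Lossy Source Transmission over the Gaussian Relay Channel with Highly Correlated Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian source is sent over the Gaussian relay channel with independent noises, with one channel use per sample. The relay, but not the destination, has side information, with correlation coefficient $\rho$. For every channel whose source-relay gain lies outside an explicit closed interval, the minimum squared-error distortion is determined exactly for all $\rho$ close enough to one. Below the interval, uncoded transmission is optimal and the relay gains nothing by listening. Above it, joint source-channel decode-and-forward (jDF) is optimal. Both thresholds are sharp: strictly between them neither scheme is optimal as $\rho\to1$, and jDF exceeds the minimum by $\Theta((1-\rho^2)^2)$. The first-order term in $1-\rho^2$, which the cut-set bound misses, is found for every channel. An explicit sufficient condition for the optimality of jDF at a given $\rho$ is also obtained.
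\end{abstract}

\section{Introduction}

Sensors that are close enough to overhear one another often measure nearly the same quantity. A neighbor can then help a sensor reach the access point in two ways. It can relay what it hears, as in the classical relay channel \cite{CEG}, or it can transmit what it has measured. G\"und\"uz, Erkip, Goldsmith and Poor \cite{GEGP}, continuing \cite{GNEG}, studied this choice for a Gaussian source and a Gaussian relay channel. They proposed joint source-channel decode-and-forward (jDF), in which the relay's measurement helps it decode a quantized source, along with several refinements. They compared these schemes numerically with the cut-set bound and left the minimum distortion open.

For lossless transmission, matching conditions are known when the channel is physically degraded and the side information is degraded in the same order \cite{GEGP2}. The Gaussian model of \cite{GEGP} has independent noises and is not physically degraded. It contains two hard problems as limiting cases. Without correlation it is the capacity problem for the Gaussian relay channel, where the cut-set bound is strictly loose for all nonzero gains \cite{EGN}. Without the source-relay link it is the transmission of correlated Gaussians over a multiple access channel. There, Lapidoth and Tinguely \cite{LT} gave a condition under which the uncoded distortion pair lies on the boundary of the distortion region. This does not by itself show that either distortion is minimized. Gastpar \cite{Gastpar} proved uncoded transmission exactly optimal for a symmetric sensor network. In neither work do the encoders hear each other.

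In this paper, we solve the Gaussian problem of \cite{GEGP}, which has one channel use per sample and no side information at the destination, for high correlation and outside an explicit interval $[\alpha_U,\alpha_J]$ of source-relay gains $\alpha$. Fix the channel and let the correlation coefficient $\rho$ be close enough to one. If $\alpha<\alpha_U$, the optimal code has both nodes transmit their samples uncoded. If $\alpha>\alpha_J$, the optimal code is jDF. Strictly between the thresholds neither is optimal, and we determine the minimum up to $O((1-\rho^2)^2)$. We also give an explicit condition under which jDF is optimal at a given $\rho$. We know of no earlier result that determines the minimum distortion of this model on an open set of parameters.

The converses apply Courtade's strong entropy power inequality \cite{Courtade} to auxiliary receivers, in the spirit of \cite{GN,EGN}. For jDF, we compare these receivers with the destination by reverse hypercontractivity, which Liu and \"Ozg\"ur \cite{LO} first used for relay channels. The uncoded regime needs a new comparison, Lemma~\ref{l:key}. It bounds the non-Gaussianity of an auxiliary receiver by that of the destination, plus terms that the entropy power inequality already penalizes. Its proof adds a bounded number of orthogonal genie signals, each resembling the smart genie of \cite{AV}.

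\section{System Model}\label{s:model}

The pairs $(S_{1,i},S_{2,i})$ are i.i.d.\ zero-mean Gaussian, with unit variances and correlation coefficient $\rho\in[0,1)$. We write $\eps=1-\rho^2$. The relay and the destination receive
\begin{align}
Y_{1,i}&=\sqrt{\alpha}\,X_{1,i}+Z_{1,i},\\
Y_i&=X_{1,i}+X_{2,i}+Z_i,
\end{align}
where the noises are i.i.d.\ $\mathcal N(0,1)$, independent of each other and of the sources. A code of length $n$ consists of a source encoder $X_1^n=f_1(S_1^n)$, relay functions $X_{2,i}=f_{2,i}(S_2^n,Y_1^{i-1})$, and an estimate $\hat S_1^n(Y^n)$. It must satisfy $E\|X_j^n\|^2\le nP_j$ for $j=1,2$. Its distortion is $\frac1nE\|S_1^n-\hat S_1^n\|^2$. We assume $\alpha,P_1,P_2>0$. This is the model of \cite[Sec.~IV]{GEGP}, with the relay-destination gain absorbed into $P_2$. Logarithms are natural.

\begin{defn}
The minimum distortion $D_{min}$ is the infimum of the distortions of all codes of all lengths. A value $D$ is achievable if $D\ge D_{min}$.
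\end{defn}

For $0\le F\le P_1$ define the concave function
\begin{equation}
G(F)=1+P_1+P_2+2\sqrt{P_2(P_1-F)}.
\end{equation}
For $F<P_1$ let $k(F)=-G'(F)=\sqrt{P_2/(P_1-F)}$. Put
\[
k_0=\sqrt{P_2/P_1},\qquad G_0=G(0)=1+P_1(1+k_0)^2 .
\]
Uncoded transmission, $X_{j,i}=\sqrt{P_j}S_{j,i}$, and jDF \cite{GEGP} have the respective distortions
\begin{align}
D_U&=\frac{1+\eps P_2}{G(\eps P_1)},\\
D_J&=\Big(\max_{F}\min\{G(F),\,1+\alpha F/\eps\}\Big)^{-1}.
\end{align}
If $\alpha P_1>\eps(P_1+P_2)$, the maximum is attained at the unique $F_J\in(0,P_1)$ with $G(F_J)=1+\alpha F_J/\eps$. The two thresholds are
\begin{equation}\label{e:thr}
\alpha_U=\frac{(1+k_0)^2}{1+k_0G_0},\qquad \alpha_J=1+\frac{k_0}{G_0}.
\end{equation}
We have $\alpha_U<\alpha_J$ because $G_0+1/G_0>2$. As $\eps\to0$,
\begin{align}
1/D_U&=G_0-\eps k_0(G_0-1)/\alpha_U+O(\eps^2),\label{e:expU}\\
1/D_J&=G_0-\eps k_0(G_0-1)/\alpha+O(\eps^2).\label{e:expJ}
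\end{align}

\section{Hybrid Digital-Analog Decode-and-Forward}\label{s:scheme}

The following scheme contains jDF and will improve on it below $\alpha_J$. It is a block Markov version of hybrid coding \cite{WNC,MLK}. In this section, variables without indices are single letters.

\begin{thm}\label{t:ach}
Let $(X_c,U,S_1,S_2)$ be zero-mean and jointly Gaussian, where $U$ may be a vector. Suppose that $X_c$ is independent of $(U,S_1,S_2)$ and that $U-S_1-S_2$ is a Markov chain. Let $X_1$ be linear in $(X_c,U,S_1)$ and $X_2$ linear in $(X_c,S_2)$, with $EX_j^2\le P_j$. If
\begin{align}
I(U;S_1)&<I(U;Y_1,S_2|X_c),\label{e:a1}\\
I(U;S_1)&<I(U,X_c;Y),\label{e:a2}
\end{align}
then $\Var(S_1|X_c,U,Y)$ is achievable.
\end{thm}

\begin{IEEEproof}
By continuity we may assume $EX_j^2<P_j$. We use the conditional Poisson matching lemma \cite{LA}. Given a Poisson process with intensity $\mu\times$Lebesgue and a law $P\ll\mu$, select the point $(u,t)$ that minimizes $t/\frac{dP}{d\mu}(u)$. Then $u$ has law $P$. Suppose an encoder selects $u$ with a law $P$ chosen independently of the process. Suppose a decoder selects with a law $R\ll\mu$, computed from an observation that depends on the process only through $u$. The lemma states that, given $P$, $u$ and the observation, the selections differ with probability at most $\frac{dP}{dR}(u)$.

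Use $m$ blocks of length $n$, each with its own process, with $\mu=P_U^n\times P_{X_c}^n$. In block $l$ the source selects $(U[l],X_c[l])$ with the law $P^n_{U|S_1}(\cdot|S_1[l])\times P^n_{X_c}$. All nodes know $X_c[0]\sim P^n_{X_c}$. The inputs in block $l$ are the given linear functions of $(X_c[l-1],U[l],S_1[l])$ and $(X_c[l-1],S_2[l])$. After block $l$ the relay selects with the law
\[
P^n_{U|Y_1S_2X_c}(\cdot|Y_1[l],S_2[l],X_c[l-1])\times P^n_{X_c}.
\]
After block $l+1$ the destination selects with the law
\[
P^n_{U|YX_c}(\cdot|Y[l],X_c[l-1])\times P^n_{X_c|Y}(\cdot|Y[l+1]).
\]
Each node uses its own estimate of $X_c[l-1]$, and sends zeros in any block whose energy would exceed $nP_j$.

Consider the ideal system in which the true $X_c[l-1]$ is always used and no block is replaced by zeros. The lemma applies to it. By the law of large numbers, $\frac1n\log\frac{dP}{dR}$ converges to the left side minus the right side of (\ref{e:a1}) at the relay, and of (\ref{e:a2}) at the destination. So, with probability tending to one, all selections for $l<m$ are correct and no energy is exceeded. On that event the actual and ideal systems coincide.

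The destination uses the linear estimate of $S_1[l]$ from $(X_c[l-1],U[l],Y[l])$, projected onto the ball of radius $2\sqrt n$. It estimates the last block by zero. The distortion is at most $\Var(S_1|X_c,U,Y)+1/m+o(1)$. The power constraints hold for every realization of the shared randomness, so we can fix a good realization.
\end{IEEEproof}

To obtain $D_J$, let $X_2=X_c\sim\mathcal N(0,P_2)$ and $X_1=\sqrt{(P_1-F)/P_2}\,X_c+X_0$, with an independent $X_0\sim\mathcal N(0,F)$. Let $U$ consist of $X_0$ and a noisy copy of $S_1$ with estimation error $D$. Then (\ref{e:a1}) and (\ref{e:a2}) read $1/D<1+\alpha F/\eps$ and $1/D<G(F)$.

\section{The Minimum Distortion}\label{s:main}

\begin{thm}\label{t:main}
Fix $\alpha,P_1,P_2>0$. There are constants $\eps_0,c,C>0$, depending only on these parameters, such that for $0<\eps<\eps_0$:
\begin{enumerate}
\item[(a)] if $\alpha<\alpha_U$, then $D_{min}=D_U$;
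\item[(b)] if $\alpha>\alpha_J$, then $D_{min}=D_J$;
\item[(c)] if $\alpha_U<\alpha<\alpha_J$, then $D_J<D_U$ and
\[
c\,\eps^2\le D_J-D_{min}\le C\eps^2 .
\]
\end{enumerate}
Moreover, for every $\alpha>0$, as $\eps\to0$,
\begin{equation}\label{e:first}
\frac1{D_{min}}=G_0-\frac{k_0(G_0-1)}{\max\{\alpha,\alpha_U\}}\,\eps+o(\eps).
\end{equation}
\end{thm}

Part (b) follows from a statement that does not need $\eps$ to be small.

\begin{thm}\label{t:jdf}
Suppose $\alpha P_1>\eps(P_1+P_2)$. Let $k=k(F_J)$ and $\tau=\max\{k\rho^2D_J,\sqrt{k\eps}\}$. If
\begin{equation}\label{e:cond}
\alpha\ge1+\tau+k\eps/\tau,
\end{equation}
then $D_{min}=D_J$.
\end{thm}

Indeed, as $\eps\to0$ we have $F_J\to0$ and $\tau\to k_0/G_0$, so the right side of (\ref{e:cond}) tends to $\alpha_J$.

\subsection{Constraints on an Arbitrary Code}\label{ss:basic}

Fix a code with length $n$ and distortion $D$. Until the last part of Section~\ref{ss:window}, signals are length-$n$ sequences, and all entropies, mutual informations and divergences are divided by $n$. A noise is an i.i.d.\ zero-mean Gaussian sequence. Positive constants $c,C$ may change from line to line. They never depend on $\eps$, on $n$ or on the code.

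We may assume that both power constraints hold with equality, since an encoder can add a fixed sequence that the receivers subtract. Define
\[
\lambda=\frac{E\langle X_1,X_2\rangle}{nP_2},\quad X_f=X_1-\lambda X_2,\quad F=\tfrac1nE\|X_f\|^2 ,
\]
so that $F=P_1-\lambda^2P_2$. For a tuple $A$ of linear combinations of inputs and noises, let $\K(A)$ be the divergence of its law from the i.i.d.\ zero-mean Gaussian law with the same time-averaged second moments. It equals the entropy of that Gaussian law minus $h(A)$.

We use three kinds of auxiliary observation.
\begin{itemize}
\item $W_\gamma$ is $X_2$ plus a new independent noise of variance $1/\gamma$.
\item $\tilde V_g$ is $X_1$ plus a new independent noise of variance $1/g$.
\item For $g\ge\alpha$, $V_g$ is $X_1$ plus a \emph{part of the relay's own noise}, of variance $1/g$. That is, $Y_1/\sqrt\alpha=V_g+Z'$, with $Z'$ independent of $(V_g,S_1,S_2)$.
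\end{itemize}
Define
\begin{align*}
L&=I(S_1;Y),\\
r(\gamma)&=I(X_2;W_\gamma|S_1),\qquad r=r(1),\qquad B=e^{2r}-1,\\
q(\gamma)&=I(Y_1;W_\gamma|S_1),\\
\delta(g)&=\tfrac12\log(1+gF)-I(S_1;V_g|S_2),\\
J(g,\gamma)&=I(S_1,S_2;V_g,Y_1,W_\gamma).
\end{align*}
All these quantities are finite. Since $X_2$ is a function of $(S_2,Y_1)$,
\begin{equation}\label{e:split}
r(\gamma)-q(\gamma)=I(S_2;W_\gamma|S_1,Y_1)\ge0 .
\end{equation}
Given $(S_2,Z')$, the map $V_g\mapsto V_g-\lambda X_2$ subtracts from each coordinate a function of the earlier ones. It therefore preserves entropy, and $h(V_g-\lambda X_2|S_2,Z')=h(V_g|S_2)$. The mean square of $V_g-\lambda X_2$ is $F+1/g$. Hence $\delta(g)\ge0$ is the conditional divergence of $V_g-\lambda X_2$, given $(S_2,Z')$, from i.i.d.\ $\mathcal N(0,F+1/g)$.

\begin{lem}\label{l:basic}
We have $e^{2L}\ge1/D$ and
\begin{equation}\label{e:mac}
e^{2(L+r+\K(Y))}=1+P_1+P_2+2\lambda P_2\le G(F).
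\end{equation}
For $\gamma\ge1$ and $g\ge\alpha$,
\begin{gather}
e^{2r(\gamma)}\le1+\gamma B\le e^{2\gamma r},\label{e:epi}\\
(1+gF)\,e^{2(r(\gamma)-q(\gamma)-\delta(g))}\ge\rho^2+\eps e^{2J(g,\gamma)}.\label{e:sepi}
\end{gather}
\end{lem}

\begin{IEEEproof}
The first claim is the rate-distortion bound. Equation (\ref{e:mac}) follows from $L+r=I(S_1,X_2;Y)=h(Y)-h(Z)$.

The observation $W_1$ is $W_\gamma$ plus noise of variance $1-1/\gamma$. The entropy power inequality conditioned on $S_1$ gives $e^{2r}\ge e^{2r(\gamma)}/\gamma+1-1/\gamma$. With Bernoulli's inequality, this is (\ref{e:epi}).

Courtade's inequality \cite[Thm.~2]{Courtade} states the following. If $N$ is Gaussian and independent of $(X,Q)$, and $X-(X+N)-W$ is a Markov chain given $Q$, then
\begin{multline*}
e^{2(h(X+N|Q)-I(X;W|Q))}\\
\ge e^{2(h(X|Q)-I(X+N;W|Q))}+e^{2h(N)}.
\end{multline*}
Take $X=\rho S_1$, $X+N=S_2$, $Q=(V_g,Y_1)$ and $W=W_\gamma$. The hypotheses hold because $Q$ is $S_1$ passed through a channel that does not involve the relay. Since $J(g,\gamma)=I(S_1;Q)+I(S_2;W|Q)$, we get
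\[
e^{2(J-I(S_2;Q)-I(S_1;W|Q))}\ge\rho^2+\eps e^{2J}.
\]
(For $\rho=0$ this holds trivially.) The exponent on the left is twice $I(S_1;Q|S_2)+I(S_2;W|S_1,Q)$. These two terms equal $I(S_1;V_g|S_2)$ and $r(\gamma)-q(\gamma)$, which proves (\ref{e:sepi}).
\end{IEEEproof}

If $D\le D_U$, then (\ref{e:expU}) and (\ref{e:mac}) give, for small $\eps$,
\begin{equation}\label{e:loc}
F\le C\eps,\qquad B\le C\eps,\qquad|\lambda-1/k_0|\le C\eps .
\end{equation}

The next lemma exchanges an independent noise for the relay's noise.

\begin{lem}\label{l:swap}
For $0<g<\alpha$ and $\kappa=g/(\alpha-g)$,
\[
I(S_1;\tilde V_g,W_\gamma)\le I(S_1;Y_1,W_\gamma)+\kappa\,q(\gamma).
\]
\end{lem}

\begin{IEEEproof}
Let $\beta=g/\alpha$, and let $\Pi$ be the channel $y\mapsto\sqrt\beta\,y+\sqrt{1-\beta}\,N$, with $N$ standard Gaussian. Let $N_x=\mathcal N(\sqrt\alpha x,I_n)$, so that $N_x\Pi=\mathcal N(\sqrt gx,I_n)$. If a law $R$ has density $f$ with respect to $N_x$, then $R\Pi$ has density $\mathsf Tf$ with respect to $N_x\Pi$. After centering, $\mathsf T$ is the Ornstein--Uhlenbeck operator with correlation $\sqrt\beta$. Borell's reverse hypercontractivity (\cite{Borell}; see \cite[Lemma~2]{LO}) states that $E\log\mathsf Tf\ge\frac1{1-\beta}\log Ef^{1-\beta}$ under the standard Gaussian law. For any law $P$, the Gibbs variational inequality gives
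\[
\tfrac1n\log E_{N_x}f^{1-\beta}\ge-(1-\beta)\KL(P\|R)-\beta\,\KL(P\|N_x).
\]
Together these give
\[
\KL(N_x\Pi\|R\Pi)\le\KL(P\|R)+\kappa\,\KL(P\|N_x).
\]
Take $x=X_1$, let $P$ be the law of $Y_1$ given $(S_1,W_\gamma)$, let $R$ be its law given $W_\gamma$, and average. The right side becomes $I(S_1;Y_1|W_\gamma)+\kappa q(\gamma)$. The left side is at least $I(S_1;\tilde V_g|W_\gamma)$, because $N_{X_1}\Pi$ is the law of $\sqrt g\tilde V_g$ given $(S_1,W_\gamma)$, while $R\Pi$ depends only on $W_\gamma$. Add $I(S_1;W_\gamma)$ to both sides.
\end{IEEEproof}

\subsection{Optimality of Joint Source-Channel DF}

\begin{IEEEproof}[Proof of Theorem~\ref{t:jdf}]
Let $\gamma=\alpha/\tau$ and $g=\alpha/(\alpha-\tau)$. Then $1/g+1/\gamma=1$. By (\ref{e:cond}), $1<g<\alpha$ and $\kappa=1/(\alpha-\tau-1)\le\tau/(k\eps)$.

Splitting $Z$ into two independent noises, we can write $Y=\tilde V_g+W_\gamma$. Put $q=q(\gamma)$ and $p=r(\gamma)-q$. By (\ref{e:split}) and Lemma~\ref{l:swap},
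\[
J(\alpha,\gamma)=I(S_1;Y_1,W_\gamma)+p\ge L-\kappa q+p.
\]
The function $\phi(x)=\frac12\log(\rho^2+\eps e^{2x})$ is increasing and convex. By (\ref{e:sepi}),
\[
\phi(L-\kappa q+p)\le\tfrac12\log(1+\alpha F)+p .
\]
Let $G_J=G(F_J)=1/D_J$ and $L_J=\frac12\log G_J$, and note that $\rho^2+\eps G_J=1+\alpha F_J$. Bound $\phi$ from below by its tangent at $L_J$, and the logarithm from above by its tangent at $F_J$. Multiplying by $1+\alpha F_J$ gives
\begin{equation}\label{e:t1}
\eps G_J(L-L_J)\le\tfrac\alpha2(F-F_J)+\rho^2p+\eps G_J\kappa q .
\end{equation}
By (\ref{e:mac}) and the concavity of $\log G$,
\begin{equation}\label{e:t2}
\frac{\alpha G_J}k(L-L_J)\le-\tfrac\alpha2(F-F_J)-\frac{\alpha G_J}k\,r.
\end{equation}
Both $\rho^2$ and $\eps G_J\kappa$ are at most $\tau G_J/k$, and $p+q\le\gamma r=\alpha r/\tau$ by (\ref{e:epi}). So the right sides of (\ref{e:t1}) and (\ref{e:t2}) have a nonpositive sum. Thus $L\le L_J$ and $D\ge D_J$. Achievability was shown in Section~\ref{s:scheme}.
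\end{IEEEproof}

\subsection{Optimality of Uncoded Transmission}\label{ss:unc}

Let $\alpha<\alpha_U$. We use two auxiliary receivers $(V_{g_j},W_{\gamma_j})$, with
\[
g_1=1+k_0,\quad\gamma_1=1,\quad g_2\in(\alpha,\alpha_U),\quad\gamma_2=\frac{\alpha_UG_0}{k_0}.
\]
Since $G_0>1$, we have $\alpha_U<1+k_0$ and $\gamma_2>1+1/k_0$. Also $\alpha_U+k_0^2\gamma_2=(1+k_0)^2$. Hence
\begin{gather}
\alpha<g_2<g_1,\qquad1/g_1+1/\gamma_2<1,\label{e:p1}\\
g_j+k_0^2\gamma_j<(1+k_0)^2\quad(j=1,2),\label{e:p2}\\
g_2/\gamma_2<k_0/G_0<g_1/\gamma_1.\label{e:p3}
\end{gather}
Realize both receivers with independent noises $Z_a,Z_b,Z_c,Z_w,N$, where $N$ has unit variance:
\begin{gather*}
V_{g_1}=X_1+Z_a,\quad V_{g_2}=V_{g_1}+Z_b,\quad \frac{Y_1}{\sqrt\alpha}=V_{g_2}+Z_c,\\
W_{\gamma_2}=X_2+Z_w,\qquad W_{\gamma_1}=W_{\gamma_2}+\sqrt{1-1/\gamma_2}\,N .
\end{gather*}
Put $\Delta=\delta(g_1)+q(\gamma_2)$.

\begin{lem}\label{l:key}
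If $\eps$ is small enough and $D\le D_U$, then
\[
\K(V_{g_j},W_{\gamma_j})\le\K(Y)+C\Delta,\qquad j=1,2 .
\]
\end{lem}

We first set up the proof. Each noise sample is independent of the inputs at the same time. So the Gaussian laws that define $\K$ are all induced by one law $\mathbb Q$, under which $X_2$, $X_f$ and the five noises are independent. We regard linear combinations of these seven sequences as vectors in a Euclidean space, with the per-letter covariance under $\mathbb Q$ as inner product.

Write $\K(T|O)=\K(T,O)-\K(O)$. If $T\perp O$, this is the conditional divergence of $T$ given $O$ from the fixed law $\mathbb Q_T$. By convexity, such a divergence can only increase under further conditioning. Let
\[
\Gamma=X_f+Z_a,\qquad\Gamma_R=\Gamma+Z_b+Z_c=Y_1/\sqrt\alpha-\lambda X_2 .
\]
The following two facts bound the cost of revealing a signal $T$.

\emph{Fact 1.} Let $\mathcal H_1=\mathrm{span}(Z_a,Z_b,Z_c,N)$. Suppose $T\in\mathcal H_1$ is orthogonal to a subspace $\mathcal U\subset\mathcal H_1$, and $O$ consists of linear combinations of $X_1$, $W_{\gamma_2}$ and elements of $\mathcal U$. Then $\K(T|O)\le q(\gamma_2)$.

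Indeed, the conditional divergence of $(Z_a,Z_b,Z_c,N)$ from $\mathbb Q$, given $(S_1,W_{\gamma_2})$, is the mutual information between these two tuples. It equals $q(\gamma_2)$ because, given $S_1$, the signal $W_{\gamma_2}$ depends on these noises only through $Y_1$. By the chain rule, this bounds the divergence of $T$ given $(\mathcal U,S_1,W_{\gamma_2})$, and these variables determine $O$.

\emph{Fact 2.} Let $\mathcal H_2=\mathrm{span}(\Gamma,Z_b,Z_c,Z_w,N)$. Suppose $T\in\mathcal H_2$ is orthogonal to $\Gamma_R$ and to a subspace $\mathcal U\subset\mathcal H_2$, and $O$ consists of linear combinations of $X_2$ and elements of $\mathcal U$. Then $\K(T|O)\le\delta(g_1)$.

Indeed, by the remark after (\ref{e:split}), the conditional divergence of $(\Gamma,Z_b,Z_c,Z_w,N)$ from $\mathbb Q$, given $S_2$, is $\delta(g_1)$. This bounds the divergence of $T$ given $(\mathcal U,\Gamma_R,S_2)$. The pair $(\Gamma_R,S_2)$ determines $X_2$, one coordinate at a time.

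We also need an elementary lemma.

\begin{lem}\label{l:spiral}
Let $f$ be a real function on a Euclidean space of dimension at least two, and let $d\ge0$. Suppose $f(x+T)\le f(x)+d$ whenever $T\perp x$. For each $\eta>0$ there is an $m$, depending only on $\eta$, such that $f(x')\le f(x)+md$ whenever $|x'|\ge(1+\eta)|x|$.
\end{lem}

\begin{IEEEproof}
If $x=0$, one step suffices. Otherwise work in a plane containing $x$ and $x'$. One step can turn the current vector by any angle $\psi$ with $|\psi|<\pi/2$, and it multiplies the length by $1/\cos\psi$. Choose $l\ge3$ with $\cos^{-l}(\pi/l)\le1+\eta$. Then $l$ equal turns reach the direction of $x'$ without exceeding its length. Two more turns, by some $\psi$ and by $-\psi$, reach $x'$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{l:key}]
The tuple $(V_{g_1},W_{\gamma_2},Z_b,Z_c,N)$ has finite $\K$, since its entropy is at least the sum of the five noise entropies. Every tuple whose $\K$ appears below is a linear image of it, except in Step~1. There each tuple is a linear image of $(X_1+W_{\gamma_2},Z_a,N)$, whose entropy is at least that of $(Z_w,Z_a,N)$. So all terms are finite.

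\emph{Step 1: moving the destination's noise into the relay's.} For $x\in\mathrm{span}(Z_a,N)$ let $f(x)=\K(X_1+W_{\gamma_2}+x)$. If $T$ in this plane is orthogonal to $x$, then data processing and Fact~1 give $f(x+T)\le f(x)+\Delta$. For $x=\sqrt{1-1/\gamma_2}\,N$ we have $f(x)=\K(Y)$. Fix a small constant $\eta>0$. By (\ref{e:p1}), there is a $t$ such that $x'=Z_a+tN$ has $|x'|^2=|x|^2+\eta$. Lemma~\ref{l:spiral} gives
\begin{equation}\label{e:step1}
\K(Y')\le\K(Y)+C\Delta,\qquad Y'=V_{g_1}+W_{\gamma_2}+tN .
\end{equation}

\emph{Step 2: one orthogonal genie costs at most $C\Delta$.} By (\ref{e:loc}), $\lambda>0$. Let
\[
\mathcal A_0=\mathrm{span}(\Gamma/\lambda-Z_w,\,Z_b,\,N),\qquad\mathcal A=Z_w+\mathcal A_0 .
\]
We claim that, if $\nu\in\mathcal A$, $T\in\mathcal A_0$ and $T\perp\nu$, then
\begin{equation}\label{e:genie}
\K(T|O)\le C\Delta,\qquad O=X_2+\nu .
\end{equation}
Assume $T\ne0$. The noise $Z_c$ is orthogonal to $T$ and $\nu$. The projection of $\Gamma_R$ onto the plane spanned by $T$ and $Z_c$ is
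\[
T_1=Z_c+s\,T/|T|,\qquad s^2\le|\Gamma+Z_b|^2=F+1/g_2 .
\]
Let $T_2\ne0$ in this plane be orthogonal to $T_1$, and hence to $\Gamma_R$. The whole plane is orthogonal to $\nu$ and to $O$. Let $\Theta=\K(T,Z_c|O)$.

Since $\Gamma/\lambda-Z_w=V_{g_1}/\lambda-W_{\gamma_2}$, both $T$ and $O$ are linear in $X_1$, $W_{\gamma_2}$, $Z_a$, $Z_b$ and $N$. Fact~1 therefore gives
\[
\Theta=\K(T|O)+\K(Z_c|T,O)\le\K(T|O)+q(\gamma_2).
\]
Fact~2, with $\mathcal U=\mathrm{span}(T_1,\nu)$, gives
\[
\Theta=\K(T_1|O)+\K(T_2|T_1,O)\le\K(T_1|O)+\delta(g_1).
\]
We now use the entropy form of Nelson's hypercontractive inequality \cite{Nelson,CCE}. If $\mathbb Q_{AA'}$ is the law of i.i.d.\ Gaussian pairs with correlation coefficient $\pm\omega$, then every law $P_{AA'}$ satisfies
\begin{multline*}
\KL(P_A\|\mathbb Q_A)+\KL(P_{A'}\|\mathbb Q_{A'})\\
\le(1+\omega)\,\KL(P_{AA'}\|\mathbb Q_{AA'}).
\end{multline*}
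Apply it to $(T,T_1)$ given each value of $O$. We get $2\Theta\le(1+\omega)\Theta+\Delta$, where $\omega^2=s^2/(s^2+|Z_c|^2)$. Since $|Z_c|^2=1/\alpha-1/g_2$ is a positive constant and $s^2\le P_1+1/g_2$, the number $\omega$ is bounded away from one. So $\K(T|O)\le\Theta\le\Delta/(1-\omega)$, which is (\ref{e:genie}).

\emph{Step 3: from $Y'$ to the auxiliary receivers.} We have $Y'/(1+\lambda)=X_2+\nu'$, where
\[
\nu'=\frac{\Gamma+Z_w+tN}{1+\lambda}\in\mathcal A,\qquad|\nu'|^2=\frac{1+F+\eta}{(1+\lambda)^2}.
\]
The vectors $V_{g_j}/\lambda-X_2$ and $W_{\gamma_j}-X_2$ lie in $\mathcal A$ and are orthogonal. Let $T^{(j)}\in\mathcal A_0$ be their difference. Let $\nu_j\in\mathcal A$ be the point nearest the origin on the line through them. Then $T^{(j)}\perp\nu_j$ and
\[
|\nu_j|^{-2}=\frac{\lambda^2}{F+1/g_j}+\gamma_j .
\]
By (\ref{e:loc}), as $\eps\to0$,
\[
|\nu'|^2\to\frac{(1+\eta)k_0^2}{(1+k_0)^2},\qquad|\nu_j|^2\to\frac{k_0^2}{g_j+k_0^2\gamma_j}.
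\]
By (\ref{e:p2}), we can fix $\eta$ so that $|\nu_j|^2\ge|\nu'|^2+c$ for all small $\eps$.

Let $\nu_0$ be the point of $\mathcal A$ nearest the origin, so that $\nu_0\perp\mathcal A_0$. For $x\in\mathcal A_0$ put $f(x)=\K(X_2+\nu_0+x)$. A vector $T\in\mathcal A_0$ is orthogonal to $x$ exactly when it is orthogonal to $\nu_0+x$. So by (\ref{e:genie}), $f$ satisfies the hypothesis of Lemma~\ref{l:spiral} with $d=C\Delta$. Also $|\nu_j-\nu_0|^2\ge|\nu'-\nu_0|^2+c$, and $|\nu'-\nu_0|$ is bounded. Hence $\K(X_2+\nu_j)\le\K(Y')+C\Delta$.

Finally, $(V_{g_j},W_{\gamma_j})$ is an invertible linear image of $(X_2+\nu_j,T^{(j)})$. One more use of (\ref{e:genie}), together with (\ref{e:step1}), completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:main}(a)]
Suppose a code has $D<D_U$. Put $F_0=\eps P_1$ and $B_0=\eps P_2$, so that $G(F_0)=(1+B_0)/D_U$. By (\ref{e:mac}) and $D_U\le1$,
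\[
G(F)>(1+B)/D_U+2\K(Y).
\]
The tangent bound for $G$ at $F_0$ now gives
\begin{equation}\label{e:star}
k(F_0)(F-F_0)+\frac{B-B_0}{D_U}+2\K(Y)<0 .
\end{equation}

For receiver $j$, let $Z'=Y_1/\sqrt\alpha-V_{g_j}$. Given $(S_1,S_2)$, the entropy of $(V_{g_j},Z',W_{\gamma_j})$ is the sum of the three noise entropies. The time-averaged second-moment matrix of $(X_1,X_2)$ has determinant $FP_2$. Therefore
\begin{align*}
J(g_j,\gamma_j)&=\tfrac12\log M_j-\K(V_{g_j},W_{\gamma_j},Z'),\\
M_j&=1+g_jP_1+\gamma_jP_2(1+g_jF).
\end{align*}
Fact~1 gives $\K(Z'|V_{g_j},W_{\gamma_j})\le\Delta$. With Lemma~\ref{l:key} and $e^{-x}\ge1-x$, we obtain
\[
e^{2J(g_j,\gamma_j)}\ge M_j-C(\K(Y)+\Delta).
\]
Let $\Delta_j=\delta(g_j)+q(\gamma_j)\ge0$. The right side of (\ref{e:sepi}) is at least one, so (\ref{e:epi}) and (\ref{e:sepi}) imply
\begin{multline*}
(1+g_jF)(1+\gamma_jB)\\
\ge\rho^2+\eps M_j+2\Delta_j-C\eps(\K(Y)+\Delta).
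\end{multline*}
Since $\rho^2+\eps M_j=1+g_jF_0+\gamma_jB_0(1+g_jF)$, this is
\begin{multline}\label{e:lin}
g_j(F-F_0)+\gamma_j(1+g_jF)(B-B_0)\\
\ge2\Delta_j-C\eps(\K(Y)+\Delta).
\end{multline}

As $\eps\to0$, the coefficient vector in (\ref{e:lin}) tends to $(g_j,\gamma_j)$, and $(k(F_0),1/D_U)$ tends to $(k_0,G_0)$. By (\ref{e:p3}), $(k_0,G_0)$ is a strictly positive combination of the two vectors $(g_j,\gamma_j)$. So, for small $\eps$, the first two terms of (\ref{e:star}) are a combination of the left sides of (\ref{e:lin}) with weights in $[c,C]$. As $\Delta_1+\Delta_2\ge\Delta$, the left side of (\ref{e:star}) is at least
\[
2\K(Y)+2c\Delta-C\eps(\K(Y)+\Delta).
\]
This is nonnegative once $\eps$ is below a constant, which contradicts (\ref{e:star}). Hence every code has $D\ge D_U$, and uncoded transmission attains this value.
\end{IEEEproof}

\subsection{Between the Thresholds}\label{ss:window}

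It remains to prove (c) and (\ref{e:first}). For $\alpha<\alpha_U$, (\ref{e:first}) follows from (a) and (\ref{e:expU}). For $\alpha>\alpha_U$ and small $\eps$, the inequality $D_J<D_U$ follows from (\ref{e:expU}) and (\ref{e:expJ}).

\emph{Lower bound.} Let $\alpha\ge\alpha_U$, and fix $\alpha'\ge\alpha$ with $\alpha'>\alpha_U$. We show that, for small $\eps$, every code satisfies
\begin{equation}\label{e:low}
1/D\le G_0-\eps k_0(G_0-1)/\alpha'+C\eps^2 .
\end{equation}
By (\ref{e:expU}) we may assume $D\le D_U$, so (\ref{e:loc}) holds. Let $\gamma=\alpha'G_0/k_0>1$. Then $\alpha+k_0^2\gamma>(1+k_0)^2$, and we fix $g\in(0,\alpha)$ with $g+k_0^2\gamma>(1+k_0)^2$. For small $\eps$, the number $A=\lambda^2g+\gamma$ exceeds $(1+\lambda)^2$ by a constant margin. Put
\[
c_1=(1+\lambda)\lambda g/A,\qquad c_2=(1+\lambda)\gamma/A .
\]
Then $c_1\tilde V_g+c_2W_\gamma$ equals $(1+\lambda)X_2+c_1X_f$ plus a noise of variance $(1+\lambda)^2/A$. So we can realize
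\[
Y=c_1\tilde V_g+c_2W_\gamma+Y_f,\qquad Y_f=(1-c_1)X_f+Z_f,
\]
where $Z_f$ is an independent noise of variance $1-(1+\lambda)^2/A\ge c$. Since $I(S_1;Y_f|\tilde V_g,W_\gamma)\le I(X_f;Y_f)\le CF$, Lemma~\ref{l:swap} gives
\[
L\le J(\alpha,\gamma)+\kappa q(\gamma)+CF\le J(\alpha,\gamma)+C\eps .
\]
Here we used $q(\gamma)\le\gamma r$ and (\ref{e:loc}). Thus $e^{2J(\alpha,\gamma)}\ge G_0-C\eps$. By (\ref{e:epi}), (\ref{e:sepi}) and (\ref{e:loc}),
\[
\alpha'F+\gamma B\ge\eps(G_0-1)-C\eps^2 .
\]
On the other hand, (\ref{e:mac}) gives
\[
\frac1D\le\frac{G(F)}{1+B}\le G_0-\frac{k_0}{\alpha'}(\alpha'F+\gamma B)+C\eps^2,
\]
and (\ref{e:low}) follows.

For $\alpha>\alpha_U$ take $\alpha'=\alpha$. With (\ref{e:expJ}), this proves (\ref{e:first}) and $D_J-D_{min}\le C\eps^2$. For $\alpha=\alpha_U$, let $\eps\to0$ and then $\alpha'\downarrow\alpha$ to get (\ref{e:first}).

\emph{Improving on jDF.} Let $\alpha<\alpha_J$. We apply Theorem~\ref{t:ach} with parameters $F,u,a_2>0$ and $\lambda=\sqrt{(P_1-F)/P_2}$. Take independent $X_c\sim\mathcal N(0,P_2-a_2^2)$ and $X_0\sim\mathcal N(0,F)$, and set
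\begin{gather*}
X_1=\lambda(X_c+a_2S_1)+X_0,\qquad X_2=X_c+a_2S_2,\\
U=X_0-\sqrt{uF}\,S_1 .
\end{gather*}
Then $X_1=\lambda X_c+U+a_1S_1$ with $a_1=\lambda a_2+\sqrt{uF}$. The distortion satisfies
\begin{equation}\label{e:hD}
\frac1D=1+u+\frac{(a_1+\rho a_2)^2}{1+\eps a_2^2}.
\end{equation}
Condition (\ref{e:a1}) is $I(U;S_1|S_2)<I(U;Y_1|S_2,X_c)$. Add $I(S_1;Y_1|U,S_2,X_c)$ to both sides of it, and add $I(S_1,S_2;Y|U,X_c)$ to both sides of (\ref{e:a2}). The two conditions become
\begin{align}
\eps\,(u/\alpha+a_1^2-\lambda^2a_2^2)&<F,\label{e:h1}\\
(1+\eps a_2^2)/D&<G(F)-2\lambda(1-\rho)a_2^2 .\label{e:h2}
\end{align}

Choose $a_2=k_0\sqrt{\eps/\alpha}$ and $F=F_J+f\eps^2$. Choose $u$ so that $1/D=1/D_J+\zeta\eps^2$, which is possible for small $\eps$ because (\ref{e:hD}) is continuous and increasing in $u$. Here $f$ and $\zeta>0$ are constants. As $\eps\to0$ we have $u\to G_0-1$, $F/\eps\to(G_0-1)/\alpha$ and $a_1/\sqrt\eps\to G_0/\sqrt\alpha$. Hence
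\[
u=1/D_J-1-\eps(G_0+k_0)^2/\alpha+o(\eps).
\]
Recall that $F_J=\eps(1/D_J-1)/\alpha$ and $G(F_J)=1/D_J$. Comparing the terms of order $\eps^2$, we see that (\ref{e:h1}) and (\ref{e:h2}) hold for small $\eps$ if
\begin{gather*}
f>f_0=\frac{G_0^2-1}\alpha-\frac{(G_0+k_0)^2}{\alpha^2},\\
\zeta<-k_0f-\frac{k_0+k_0^2G_0}\alpha .
\end{gather*}
At $f=f_0$ the last right side equals
\[
k_0G_0(G_0+k_0)(\alpha_J-\alpha)/\alpha^2>0 .
\]
So suitable $f$ and $\zeta$ exist, and $D_J-D_{min}\ge c\eps^2$. This completes the proof of Theorem~\ref{t:main}.

\section{Comparison and Discussion}\label{s:disc}

For $\eps\le1/G_0$, the cut-set bound of \cite{GNEG,GEGP} reduces to $D_{min}\ge1/G_0$, the distortion of a relay that knows the source. By (\ref{e:first}), it misses the whole first-order cost of imperfect side information, on every channel.

Formula (\ref{e:first}) shows two ways of paying this cost. With jDF, the source diverts power from beamforming to tell the relay a common digital description, at a cost proportional to $1/\alpha$. With uncoded transmission, the two signals are slightly misaligned and the relay's measurement noise reaches the destination. This costs the same, to first order, as jDF over a link of gain $\alpha_U$. No code does better to first order than the cheaper of the two.

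Let $P_2/P_1$ be fixed. As the powers tend to zero, both thresholds tend to $1+k_0$, and the unresolved interval shrinks to a point. In particular $\alpha_U>1$ at low power. A relay with sufficiently good side information should then ignore its received signal even when it hears the source somewhat better than the destination does. As the powers grow, $\alpha_U\to0$ and $\alpha_J\to1$.

Several of the comparisons in \cite{GEGP} use $P_1=5$~dB and $P_2=10$~dB. For these powers $\alpha_U\approx0.167$ and $\alpha_J\approx1.070$, which correspond to source-relay SNRs $\alpha P_1$ of about $-2.8$~dB and $5.3$~dB. Theorem~\ref{t:jdf} also applies at the correlations used there. At $\rho=0.9$ and $\alpha P_1=9$~dB, the two sides of (\ref{e:cond}) are about $2.51$ and $2.39$. At $\rho=0.5$ and $\alpha P_1=12$~dB, they are about $5.01$ and $4.64$. The right side equals $1+\min_{x\ge k\rho^2D_J}(x+k\eps/x)$, which does not increase with $\alpha$. So jDF is exactly optimal at these and all higher source-relay SNRs.

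Theorem~\ref{t:jdf} does not require $\rho>0$. At $\rho=0$ it is a statement about ordinary decode-and-forward, under the condition $\alpha\ge1+2\sqrt k$. We claim sharpness of (\ref{e:cond}) only in the limit $\rho\to1$.

\section{Conclusion}

We have determined the minimum distortion over the Gaussian relay channel with independent noises, at one channel use per sample, when the relay's side information is sufficiently correlated with the source and the source-relay gain lies outside $[\alpha_U,\alpha_J]$. The optimal code is uncoded below this interval and is jDF above it, and neither threshold can be improved. Inside the interval the minimum is known only up to $O((1-\rho^2)^2)$, and at its endpoints we prove only the expansion (\ref{e:first}). The exact value there remains open. We have not computed how large $\rho$ must be in the uncoded regime, and we have not treated bandwidth mismatch or side information at the destination.

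\begin{thebibliography}{99}
\bibitem{CEG} T.~M. Cover and A.~El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
\bibitem{GEGP} D.~G\"und\"uz, E.~Erkip, A.~J. Goldsmith and H.~V. Poor, ``Lossy source transmission over the relay channel,'' arXiv:0805.2996, 2008.
\bibitem{GNEG} D.~G\"und\"uz, C.~T.~K. Ng, E.~Erkip and A.~J. Goldsmith, ``Source transmission over relay channel with correlated relay side information,'' in \emph{Proc. IEEE ISIT}, 2007.
\bibitem{GEGP2} D.~G\"und\"uz, E.~Erkip, A.~Goldsmith and H.~V. Poor, ``Joint source-channel cooperative transmission over relay-broadcast networks,'' arXiv:1202.5967, 2012.
\bibitem{EGN} A.~El Gamal, A.~Gohari and C.~Nair, ``A strengthened cutset upper bound on the capacity of the relay channel and applications,'' arXiv:2101.11139, 2021.
\bibitem{LT} A.~Lapidoth and S.~Tinguely, ``Sending a bi-variate Gaussian over a Gaussian MAC,'' arXiv:0901.3314, 2009.
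\bibitem{Gastpar} M.~Gastpar, ``Uncoded transmission is exactly optimal for a simple Gaussian `sensor' network,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{Courtade} T.~A. Courtade, ``Strengthening the entropy power inequality,'' arXiv:1602.03033, 2016.
\bibitem{GN} A.~Gohari and C.~Nair, ``Outer bounds for multiuser settings: The auxiliary receiver approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{LO} J.~Liu and A.~\"Ozg\"ur, ``Capacity upper bounds for the relay channel via reverse hypercontractivity,'' arXiv:1811.11303, 2018.
\bibitem{AV} V.~S. Annapureddy and V.~V. Veeravalli, ``Gaussian interference networks: Sum capacity in the low-interference regime and new outer bounds on the capacity region,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{WNC} M.~P. Wilson, K.~Narayanan and G.~Caire, ``Joint source channel coding with side information using hybrid digital analog codes,'' arXiv:0802.3851, 2008.
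\bibitem{MLK} P.~Minero, S.~H. Lim and Y.-H. Kim, ``A unified approach to hybrid coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, 2015.
\bibitem{LA} C.~T. Li and V.~Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.
\bibitem{Borell} C.~Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol.~180, 1982.
\bibitem{Nelson} E.~Nelson, ``The free Markoff field,'' \emph{J. Funct. Anal.}, vol.~12, 1973.
\bibitem{CCE} E.~A. Carlen and D.~Cordero-Erausquin, ``Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities,'' \emph{Geom. Funct. Anal.}, vol.~19, 2009.
\end{thebibliography}

\end{document}
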